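# Which Classes of Partial Theories Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## 1 Sequence Prediction with Partial Theories

Outcomes $z_1,z_2,\dots$ from a finite alphabet $\mathcal Z$ arrive one at a time, each preceded by a context $x_t$ from an arbitrary set $\mathcal X$. Having seen the history $h_t=(x_1,z_1,\dots,z_{t-1},x_t)$, a predictor announces a forecast $q(h_t)$ in the simplex $\Delta$ of distributions on $\mathcal Z$.

A *partial theory* is a map $\pi:\mathcal X\to\Delta\cup\{\emptyset\}$, inactive where it outputs $\emptyset$. An *environment* $\tau$ is a finitely supported distribution on $(\mathcal X\times\mathcal Z)^N$. We call $\pi$ *true* in $\tau$ if $\mathbb P_\tau(z_t=\cdot\mid h_t)=\pi(x_t)$ at every history of positive probability where $\pi$ is active. The contexts, and the outcomes at inactive steps, may depend on the past in any way.

Burgess and Cohen [1] study a Bayesian mixture over countably many partial theories. On the active steps of a true theory of prior weight $w$, its expected total squared error for each outcome is at most $\ln(1/w)$. Their update is the specialist algorithm of [2] (see also [3]). The bound does not cover uncountable classes, and it is not uniform over any infinite class. For an arbitrary nonempty class $\mathcal M$, the best uniform guarantee is

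$$R_N(\mathcal M)=\inf_q\ \sup_{\pi\in\mathcal M}\ \sup_{\tau:\ \pi\text{ true in }\tau}\ \mathbb E_\tau\sum_{t=1}^N \mathbb 1[\pi(x_t)\ne\emptyset]\,\|q(h_t)-\pi(x_t)\|^2 ,$$

with the Euclidean norm. We call $\mathcal M$ *learnable* if $R_N=o(N)$.

Mixing does not settle which classes are learnable. Let $\mathcal X$ be infinite and $\mathcal Z=\{0,1\}$. Let $\mathcal M_1$ contain every theory that gives the outcome 1 probability $2/3$ wherever it is active. Let $\mathcal M_2$ contain only the theory that always gives it probability $1/3$. Each class has $R_N=0$, yet their union is not learnable. If a theory in $\mathcal M_1$ is active on a random half of the contexts and the other outcomes are 0, the data on distinct contexts look exactly as $\mathcal M_2$ predicts.

We prove three main results.

- **Theorem 1.** An arbitrary class of probabilistic partial theories is learnable exactly when it avoids three explicit patterns.
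- **Theorem 2.** If the class uses finitely many distinct forecasts, $R_N$ is either linear or at most $\sqrt N$ times a power of $\ln N$. Every exponent in $[0,1/2]$ occurs.
- **Theorem 3.** For i.i.d. data, there is a corresponding characterization for all classes of theories that confine the next outcome's law to a closed convex set.

Taking $x_t=z_{<t}$ shows that the upper bounds in Theorems 1 and 2 apply in the setting of [1]. The lower bounds use the environment's freedom to choose contexts. The predictors in the three theorems come from a minimax argument, and we make no computational claims.

For total theories, learnability is governed by the Littlestone and fat-shattering dimensions [4, 5, 6]. The theory of partial concept classes [7] forbids contexts where the target is inactive. Here such contexts are allowed, and the predictor is not told which they are. Multi-group learning gives sufficient conditions in terms of VC dimensions [8, 9]. Convex theories have been treated under countability [10] and covering [11] assumptions. One of our patterns, the relay, is a form of the mutual shattering that Hu and Peale [12] introduced for a different problem.

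## 2 Twins

We first reduce the problem to a Bayesian one. A *scenario* is a finitely supported distribution $\mathbb P$ of $\omega=(\pi,x_1,z_1,\dots,x_N,z_N)$, generated by a prior over pairs $(\pi,\tau)$ with $\pi\in\mathcal M$ true in $\tau$. Write $u_t=\pi(x_t)$ and $\mu_t=\mathbb P(\cdot\mid h_t)$.

*Twins at time $t$* are obtained by drawing $h_t$ and then drawing $\omega,\omega'$ independently from $\mu_t$. Their joint law is $\mathbb P_t$, and primes mark the second twin. Each twin alone has law $\mathbb P$. They share $h_t$ but may explain it by different theories. Their total disagreement is

$$D(\mathbb P)=\sum_{t=1}^N\mathbb E_{\mathbb P_t}\big[\mathbb 1[u_t,u'_t\neq\emptyset]\,\|u_t-u'_t\|^2\big].$$

**Proposition 1:** $R_N\le\sup_{\mathbb P}\sqrt{N D(\mathbb P)/2}$.

*Proof.* Let $m_t=\mu_t(u_t\ne\emptyset)$. Let $V_t\le1$ be the variance of the vector $u_t$ given $h_t$ and $u_t\neq\emptyset$, with $V_t=0$ if $m_t=0$. Then

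$$\begin{aligned}
R_N&\underset{(1)}{=}\sup_{\mathbb P}\min_q\ \mathbb E\sum_t\mathbb 1[u_t\ne\emptyset]\,\|q(h_t)-u_t\|^2
\underset{(2)}{=}\sup_{\mathbb P}\sum_t\mathbb E[m_tV_t]\\
&\underset{(3)}{\le}\sup_{\mathbb P}\Big(N\sum_t\mathbb E[m_t^2V_t]\Big)^{1/2}
\underset{(4)}{=}\sup_{\mathbb P}\sqrt{ND(\mathbb P)/2}.
\end{aligned}$$

(1) is the minimax theorem [13]: the predictors form a compact convex set in the product topology, and the error is convex and continuous in $q$ and affine in the prior. (2) holds because the best forecast is the posterior mean of the active theories. This is the mixture formula of [1] with weights $\mu_t$. (3) uses Cauchy–Schwarz and $V_t\le 1$. (4) holds because the mean squared distance between independent draws is twice the variance. ∎

## 3 Research Question

What must a class contain for twins to keep disagreeing?

Place $\emptyset$ at distance 2 from every point of $\Delta$, so that $\bar\Delta=\Delta\cup\{\emptyset\}$ is a compact metric space. A *tree* of depth $n$ assigns a context to each binary string of length less than $n$. A branch $b\in\{0,1\}^n$ visits the nodes $b_{<i}$ and leaves them in the directions $b_i$. A theory *reads $(a_1,a_0)$* along $b$ if its output is $a_j$ at each node that $b$ leaves in direction $j$.

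For $v,v'\in\Delta$, we say that $\mathcal M$ contains one of the following patterns if, for all $n$ and $\eta>0$, some tree of depth $n$ satisfies the description with all outputs correct to within $\eta$.

- **Split** ($v\ne v'$). Along each branch some theory reads $(v,v')$.
- **Relay** ($v\ne v'$). Along each branch some theory reads $(v,\emptyset)$ and another reads $(\emptyset,v')$.
- **Overlay.** Along each branch some theory reads $(v,\emptyset)$, and a single theory outputs $v'$ at every node of the tree.

An overlay is a **disguise** if $v\ne v'$ and $\operatorname{supp}v\subseteq\operatorname{supp}v'$. The example in Section 1 is a disguise. Let $\Pi\subseteq\Delta^2$ be the set of pairs $(v,v')$ for which $\mathcal M$ contains an overlay. This set is closed.

**Theorem 1:** *$\mathcal M$ is learnable if and only if it contains no split, no relay and no disguise. If it contains one of them, then $R_N\ge cN$ for some $c>0$ and all $N$.*

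For sufficiency, we will show that twins who often disagree about the next outcome must often disagree about their shared past. The shared outcomes then rule this out. We need three lemmas.

Write $U\Subset U^+$ if $U^+\subseteq\Delta$ contains all points of $\Delta$ within some fixed positive distance of $U\subseteq\Delta$. Fix $I\Subset I^+$ and $J\Subset J^+$. For $\mathcal A,\mathcal B\subseteq\mathcal M$, let $\operatorname{rank}(\mathcal A,\mathcal B)$ be the largest depth of a tree in which each branch has theories $\pi\in\mathcal A$, $\pi'\in\mathcal B$ with

$$\pi(x)\in I,\ \pi'(x)\notin J^+\ \text{ in direction 1},\qquad \pi(x)\notin I^+,\ \pi'(x)\in J\ \text{ in direction 0}.$$

The rank is $-1$ if either set is empty. A *selector* is a sequence $e_1,\dots,e_N\in\{0,1\}$ in which $e_s$ is a function of $x_1,\dots,x_s$.

**Lemma 1:** *Suppose $\mathcal M$ contains no split.*

*(a) If $\mathcal M$ contains no relay, and $I,J$ have disjoint closures, then $\operatorname{rank}(\mathcal M,\mathcal M)<\infty$.*

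*(b) Let $U\Subset U^+$ and $W\subseteq\Delta$, with the closure of $U\times W$ disjoint from $\Pi$. There is a $d$ such that, for all $N$, each $\pi'\in\mathcal M$ has a family of at most $(N+1)^d$ selectors with the following property. They vanish when $\pi'(x_s)\notin W$, and for every $\pi\in\mathcal M$ and every context sequence, one of them satisfies*

$$\mathbb 1[\pi(x_s)\in U]\le e_s\le\mathbb 1[\pi(x_s)\in U^+]\quad\text{whenever }\pi'(x_s)\in W .$$

*Proof.* We use the Ramsey theorem for pairs in trees [14]. Given $n$ and $k$, colour the pairs of vertices of a sufficiently deep complete binary tree with $k$ colours. Then there is a complete subtree of depth $n$, preserving left and right descendants, in which the colour of a pair (vertex, descendant) depends only on the direction of the descendant.

Suppose we have arbitrarily deep trees with two theories $\pi_b,\pi'_b$ attached to each branch. Choose a branch $b(w)$ through each vertex $w$, and cut $\bar\Delta^2$ into finitely many cells of diameter at most $1/n$. If $w$ descends from a node with context $x$, colour the pair by the cell of $(\pi_{b(w)}(x),\pi'_{b(w)}(x))$. Colour other pairs arbitrarily.

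Apply the Ramsey theorem, give each leaf $w$ of the subtree the theories of $b(w)$, and let $n\to\infty$ along a subsequence on which the cells converge. We obtain fixed pairs $(a_1,a_0)$ and $(a'_1,a'_0)$ that the two theories read, to any accuracy, on arbitrarily deep subtrees.

(a) If the rank is infinite, this gives $a_1\in\bar I$ with $a_0\ne a_1$, and $a_0'\in\bar J$ with $a_1'\ne a_0'$. Since there is no split, $a_0=a_1'=\emptyset$. This is a relay.

(b) Fix $\pi'$. For $\mathcal V\subseteq\mathcal M$, consider trees whose contexts all have $\pi'(x)\in W$, and in which each branch has a theory of $\mathcal V$ lying in $U$ in direction 1 and outside $U^+$ in direction 0. Let $\dim\mathcal V$ be their largest depth, or $-1$ if $\mathcal V$ is empty.

Then $\dim\mathcal M\le d$ for some $d$ independent of $\pi'$. Otherwise the argument above, with $\pi'_b=\pi'$ throughout each tree, gives $a_0=\emptyset$ and $a_1'=a_0'$. That puts $(a_1,a_1')$ in both $\Pi$ and $\bar U\times\bar W$.

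The selectors are now built as in [4, 15]. At a context with $\pi'(x)\in W$, put $\mathcal V_1=\{\pi\in\mathcal V:\pi(x)\in U\}$ and $\mathcal V_0=\{\pi\in\mathcal V:\pi(x)\notin U^+\}$. If $\mathcal V$ is nonempty, one of these has smaller dimension than $\mathcal V$. Call its index $j$, choosing by a fixed rule in case of ties or empty $\mathcal V$.

A selector is specified by a list of at most $d$ times and starts from $\mathcal V=\mathcal M$. At such a context it outputs $1-j$, unless the time is listed, in which case it outputs $j$ and replaces $\mathcal V$ by $\mathcal V_j$. Given $\pi$, list the times at which $\pi\in\mathcal V_j$. The required inequalities then hold. Since $\pi$ stays in $\mathcal V$ and each listed time lowers the dimension, the list has at most $d$ entries. ∎

For the next lemma, fix a scenario and $n$ of its times, renumbered $1,\dots,n$, and let $h_0$ be empty. A *set born at $s$* is a set $G$ of sample points chosen as a function of $h_s$. Its *peak* is the random variable $G^*=\max_{s\le r\le n}\mu_r(G)$.

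**Lemma 2:** *Let $G$ be born at $s$, and let $G_t$ be born at $t$ for $s<t\le n$. Suppose that along every history the $G_t$ are disjoint subsets of $G$. For integers $k,m\ge1$, with probability at least $1-(k+1)^22^{-m}$,*

$$\sum_tG_t^*\le 8m(k+1)\,G^*+n2^{-k}.$$

*Proof.* Fix levels $\theta\le\Theta$ in $\{1,\frac12,\dots,2^{-k}\}$ and put $B=\Theta/\theta$. Say that $t$ *qualifies* at time $r\ge t$ if $\mu_r(G_t)\ge\theta$ and $\mu_r(G)\le\Theta$. Let $c_r$ count the indices that first qualify at $r$, and let $H_r$ be the union of their sets. Whenever $c_{r_0}>0$,

$$\begin{aligned}
\theta\,\mathbb E\Big[\sum_{r\ge r_0}c_r\,\Big|\,h_{r_0}\Big]
&\underset{(1)}{\le}\mathbb E\Big[\sum_{r\ge r_0}\mu_r(H_r)\,\Big|\,h_{r_0}\Big]
\underset{(2)}{=}\mathbb E\Big[\sum_{r\ge r_0}\mathbb 1[\omega\in H_r]\,\Big|\,h_{r_0}\Big]\\
&\underset{(3)}{\le}\mu_{r_0}(G)\underset{(4)}{\le}\Theta .
\end{aligned}$$

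(1) and (4) use the definition of qualifying. (2) is the tower property. (3) holds because the $H_r$ are disjoint subsets of $G$.

Apply this at the first time the running total of the $c_r$ exceeds $2Bj$. To exceed $2B(j+1)$, more than $2B$ indices must qualify from that time on. By Markov's inequality this has conditional probability at most $1/2$. So the total exceeds $2Bm$ with probability at most $2^{-m}$.

Suppose this happens for no pair of levels, and let $\Theta$ be the least level with $\Theta\ge G^*$. An index with $G_t^*\in[\theta,2\theta)$ qualifies for $(\theta,\Theta)$, and if there is such an index then $\Theta\le 2G^*$. These indices contribute at most $2\theta\cdot2m\Theta/\theta\le8mG^*$. Sum over the $k+1$ levels. The remaining indices contribute at most $n2^{-k}$. ∎

Now take any events $E_s\subseteq\{u_s\in I\}$ and $E'_s\subseteq\{u_s\in J\}$. Twins *clash* at $t$ if $\omega\in E_t$ and $\omega'\in E_t'$. They *collide* at $s$ if

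$$(\omega\in E_s\text{ and }u_s'\in J^+)\quad\text{or}\quad(\omega'\in E'_s\text{ and }u_s\in I^+).$$

Let $C_t$ be the number of collisions at times $s<t$. The next lemma is the main step.

**Lemma 3:** *If $\operatorname{rank}(\mathcal M,\mathcal M)=d<\infty$, then for every integer $K\ge1$,*

$$\sum_{t=1}^N\mathbb P_t(\text{clash at }t,\ C_t<K)\le c_d\,K\ln^{2d+2}(e+N/K),$$

*where $c_d$ depends only on $d$.*

*Proof.* We first show that for any fixed set $\mathcal T$ of $n$ times,

$$\sum_{t\in\mathcal T}\mathbb P_t(\text{clash at }t,\text{ no earlier collision in }\mathcal T)\le c'_d\ln^{2d+2}(n+e^{2d+2}).\tag{$*$}$$

We may assume $n\ge2$, and we renumber $\mathcal T$ as $1,\dots,n$.

Along each history we grow a family tree of *boxes*. A box is a pair $(G,G')$ of sets born at the same time. Its rank is that of the two sets of theories occurring in $G$ and $G'$. The root is born at 0 and has the whole sample space on both sides.

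Consider a box born at $s$ and a time $t>s$. At least one of the restrictions

$$\pi(x_t)\in I,\ \pi'(x_t)\notin J^+\qquad\text{or}\qquad\pi(x_t)\notin I^+,\ \pi'(x_t)\in J$$

lowers its rank, since otherwise $x_t$ would be the root of a deeper tree. Call $t$ a *first-side* time for the box if the first restriction lowers the rank, and a *second-side* time otherwise.

At a first-side time $t$, let $G_t$ consist of those $\omega\in G\cap E_t$ that have the current history $h_t$ and lie in no $E_r$ for an earlier first-side time $r$. The child born at $t$ is

$$\big(G_t,\ \{\omega'\in G':\pi'(x_t)\notin J^+\}\big).$$

At second-side times, define $G_t'\subseteq G'\cap E'_t$ and the child symmetrically. The $G_t$ are disjoint, as are the $G'_t$. Discard children with an empty side. Ranks fall at each generation, so only generations $0,\dots,d$ occur.

Define the *size* of a box to be $G^*G'^*$, and its *charge* to be

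$$\sum_{t\text{ first-side}}G_t^*\,G'^*+\sum_{t\text{ second-side}}G^*\,G_t'^* .$$

The charge is at least the total size of the box's children.

The charges also bound the clashes. Take twins with history $h_t$ that clash at $t$ and have no earlier collision in $\mathcal T$. Suppose they lie in a box born before $t$, and say $t$ is a first-side time for it. Let $r\le t$ be the earliest first-side time with $\omega\in E_r$. If $r<t$, the absence of a collision at $r$ puts the twins in the child born at $r$, and we repeat the argument there. If $r=t$, they lie in $G_t\times G'$, which has $\mu_t\otimes\mu_t$-measure at most $G_t^*G'^*$. Second-side times are symmetric.

Starting from the root, we conclude that along every history the sum of the conditional probabilities in $(*)$ is at most the total charge. That sum is also at most $n$.

Each box is named by the sequence of birth times leading to it, so there are at most $(n+1)^d$ names. Apply Lemma 2 to both sides of every name, treating undefined sets as empty. Take $k=\lceil(d+1)\log_2n\rceil$ and $m=O_d(\ln n)$, so that the total failure probability is at most $1/n$. Put $L=8m(k+1)=O_d(\ln^2n)$. Outside the failure event, every box satisfies

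$$\text{charge}\le2L\cdot\text{size}+2n^{-d}.$$

Each generation has at most $n^d$ boxes, and the root has size 1. By induction, generation $j$ has total charge at most $(2L+2)^{j+1}$. The left side of $(*)$ is therefore at most $1+2(2L+2)^{d+1}$, which proves $(*)$.

Finally, put each time into $\mathcal T$ independently with probability $1/K$. A clash with $C_t<K$ is counted in $(*)$ with probability at least $K^{-1}(1-1/K)^{K-1}\ge1/(eK)$. The right side of $(*)$ is concave in $n$, and $\mathbb E|\mathcal T|=N/K$. Jensen's inequality finishes the proof. ∎

**Proof of Theorem 1, necessity.** Take a tree of depth $N$ exhibiting the pattern to within $\eta$, and let the contexts follow a random branch $b$. Define a reference law $\mathbb Q$ under which the pairs $(b_t,z_t)$ are i.i.d. With probability $\gamma$, $b_t=1$ and $z_t\sim v$. Otherwise $b_t=0$ and $z_t\sim w$.

For a split or relay, take $\gamma=1/2$ and $w=v'$. For a disguise, the support condition lets us choose $\gamma\in(0,1)$ and $w\in\Delta$ with $\gamma v+(1-\gamma)w=v'$.

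Each theory in the pattern can be made true under a law close to $\mathbb Q$.

- For a theory attached to the branch, draw all of $b$ first. Then draw $z_t$ from the theory when it is active, and from $\mathbb Q(z_t\mid b_t)$ otherwise. Given $b$, the theory is true.
- For the single theory of a disguise, draw $z_t$ from that theory and then $b_t$ from $\mathbb Q(b_t\mid z_t)$, defined arbitrarily when $\mathbb Q(z_t)=0$.

As $\eta\to0$, each of these laws of $(b,z_{1:N})$ tends to $\mathbb Q$. Under $\mathbb Q$, the direction $b_t$ is independent of $h_t$. So at each step, the expected errors for the one or two theories of the pattern add up to at least

$$\min_q\ \gamma\big(\|q-v\|^2+\|q-v'\|^2\big)-o(1)=\tfrac\gamma2\|v-v'\|^2-o(1).$$

Hence $R_N\ge\gamma\|v-v'\|^2N/4$.

**Proof of Theorem 1, sufficiency.** Suppose that $\mathcal M$ contains no split, relay or disguise, but is not learnable. Proposition 1 gives $c>0$ and scenarios with $N\to\infty$ and $D\ge cN$. Define

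$$\nu_N=\frac1N\sum_t\operatorname{Law}_{\mathbb P_t}(u_t,u_t'),\qquad \lambda_N=\frac1{N^2}\sum_{s<t}\operatorname{Law}_{\mathbb P_t}(u_s,u_s',z_s).$$

The first measure records what twins say about the present, and the second what they say about the past. Along a subsequence they converge weakly to $\nu$ and $\lambda$. Since $D\ge cN$, the set $O=\{(u,u')\in\Delta^2:u\ne u'\}$ has $\nu(O)>0$. We establish three facts about $\lambda$.

*Fact A. For $\lambda$-almost every $(u,u',z)$, each active forecast gives $z$ positive probability.*

For fixed $z$, truth gives $\mathbb P(u_s\ne\emptyset,\ u_s(z)<\eta,\ z_s=z)\le\eta$. The corresponding set is open, so it has $\lambda$-measure at most $\eta$. Let $\eta\to0$. The second twin is symmetric.

*Fact B. If $A,A'\subseteq\Delta$ are closed and $\nu(A\times A')=0$, then $\lambda(A\times A'\times\mathcal Z)=0$.*

For any sets $A,A'$ and $s<t$, put $\alpha_r=\mu_r(u_s\in A)$ and $\beta_r=\mu_r(u_s\in A')$. These are martingales in $r$, so

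$$\mathbb E[\alpha_t\beta_t]\le\mathbb E\min(\alpha_t,\beta_t)\le\mathbb E\min(\alpha_s,\beta_s)\le\sqrt{\mathbb E[\alpha_s\beta_s]}.$$

Averaging gives $\lambda_N(A\times A'\times\mathcal Z)\le\sqrt{\nu_N(A\times A')}$. Apply this to open neighbourhoods of the given closed sets, let $N\to\infty$, and shrink the neighbourhoods.

*Fact C. On $\Delta^2\setminus\Pi$, the conditional law of $z$ given $(u,u')$ under $\lambda$ is almost everywhere $u'$.*

Take open balls $B,W$ in $\Delta$ such that $\bar B\times\bar W$ misses $\Pi$. Let $f,g:\bar\Delta\to[0,1]$ be continuous and vanish outside $B$ and $W$ respectively. Fix an outcome $y$ and put

$$\xi_s=g(u'_s)\big(\mathbb 1[z_s=y]-u'_s(y)\big),$$

with $\xi_s=0$ if $u_s'=\emptyset$. Given $\pi'$, these are martingale differences bounded by 1.

Fix $k$, and apply Lemma 1(b) to $\{f\ge j/k\}\Subset\{f>(j-1)/k\}$ for $j=1,\dots,k$. Whatever $\pi$ is, an average of $k$ selectors, one from each family, is within $1/k$ of $f(u_s)$ at all $s<t$ with $\xi_s\ne0$. The families depend only on $\pi'$ and have size polynomial in $N$. The Azuma–Hoeffding inequality and a union bound give

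$$\mathbb E_{\mathbb P_t}\Big|\sum_{s<t}f(u_s)\xi_s\Big|\le\frac Nk+\mathbb E\max_e\Big|\sum_{s<t}e_s\xi_s\Big|\le\frac Nk+O_k\big(\sqrt{N\ln N}\big).$$

Sum over $t$, divide by $N^2$, and let $N\to\infty$ and then $k\to\infty$. This yields $\int f(u)g(u')(\mathbb 1[z=y]-u'(y))\,d\lambda=0$. Such products $fg$ determine a signed measure on $B\times W$, and countably many sets $B\times W$ cover $\Delta^2\setminus\Pi$. Fact C follows.

It follows that *$\lambda$ gives no mass to pairs in $O$ with nested supports*. Indeed, suppose $\operatorname{supp}u\subseteq\operatorname{supp}u'$. There is no disguise, so $(u,u')\notin\Pi$, and almost everywhere $z$ has conditional law $u'$. Fact A then forces the supports to be equal. By symmetry $z$ also has conditional law $u$, so $u=u'$.

Let $O_{S,S'}$ be the set of pairs in $O$ with supports exactly $S$ and $S'$. Among those of positive $\nu$-measure, choose one with $|S|+|S'|$ maximal. Choose $(v,v')\in O_{S,S'}$ in the support of $\nu$.

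Let $I,J$ be the open balls of radius $\rho$ about $v,v'$, and let $I^+,J^+$ be the closed balls of radius $2\rho$. Take $\rho$ so small that $I^+$ and $J^+$ are disjoint, and their members give probability at least $\rho$ to each outcome in $S$ and $S'$ respectively. Lemma 1(a) gives a finite rank $d$.

Every pair in $I^+\times J^+$ has supports containing $S$ and $S'$. Those outside $O_{S,S'}$ form a countable union of products of closed sets. They are $\nu$-null by maximality, and hence $\lambda$-null by Fact B. There are now two cases.

- If $S$ and $S'$ are nested, take $E_s=\{u_s\in I\}$ and $E_s'=\{u_s\in J\}$. Collisions lie in $I^+\times J^+\times\mathcal Z$, which is $\lambda$-null.
- Otherwise choose $y\in S\setminus S'$ and $y'\in S'\setminus S$. Take $E_s=\{u_s\in I,z_s=y\}$ and $E_s'=\{u_s\in J,z_s=y'\}$. Collisions before $t$ lie in $I^+\times J^+\times\{y,y'\}$, which is $\lambda$-null by Fact A.

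Both null sets are closed, so in either case $\sum_t\mathbb E_{\mathbb P_t}C_t=o(N^2)$. For any $\varepsilon>0$,

$$0<\rho^2\nu(I\times J)\underset{(1)}{\le}\liminf_N\frac1N\sum_t\mathbb P_t(\text{clash at }t)\underset{(2)}{\le}c_d\,\varepsilon\ln^{2d+2}(e+1/\varepsilon).$$

(1) holds because $I\times J$ is open and truth gives $\mu_t(E_t)\ge\rho\,\mu_t(u_t\in I)$, and likewise for $E'_t$. (2) is Lemma 3 with $K=\lceil\varepsilon N\rceil$, together with Markov's inequality for $C_t$. Letting $\varepsilon\to0$ gives a contradiction. ∎

Burgess and Cohen pass from a guarantee for each true theory to a guarantee for environments covered by finitely many true theories. For deterministic theories, this implication can be reversed.

**Corollary 1:** *Suppose all forecasts of theories in $\mathcal M$ are point masses. Then $\mathcal M$ is learnable if and only if expected total error $o(N)$ is achievable uniformly over environments in which two true theories of $\mathcal M$ together cover every step.*

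*Proof.* In one direction, add the errors for the two theories. In the other, point masses cannot form a disguise, so a class that is not learnable contains a split or relay. For small $\eta$ the pattern is exact, and the environments in the lower bound are covered by its theories. ∎

This fails for probabilistic theories. In the example of Section 1, the outcomes of a covered environment are i.i.d. with parameter $1/3$ or $2/3$, and these can be predicted with bounded error.

We can also let the guarantee depend on the true theory, as it does in [1]. The next corollary parallels Lu's theorem for total deterministic classes [16].

**Corollary 2:** *Suppose $\mathcal M$ uses finitely many distinct forecasts. A single predictor has worst-case error $o(N)$ for each fixed $\pi\in\mathcal M$ if and only if $\mathcal M$ is the union of an increasing sequence of learnable classes.*

*Proof.* Given such classes $\mathcal M_k$, restart on blocks of length $2^j$. On block $j$ use an optimal predictor for $\mathcal M_{k(j)}$, with $k(j)\to\infty$ slowly enough that $R_{2^j}(\mathcal M_{k(j)})=o(2^j)$.

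Conversely, the constant $c$ in Theorem 1 can be chosen to depend only on the finite set of forecasts. Let $\mathcal M_k$ contain the theories whose worst-case error under the given predictor is at most $cN/2$ for all $N\ge k$. These classes increase to $\mathcal M$, and none contains a split, relay or disguise. ∎

**Theorem 2:** *If $\mathcal M$ uses finitely many distinct forecasts and is learnable, then $R_N=O(\sqrt N\ln^CN)$ for a constant $C$ depending on $\mathcal M$.*

*Proof.* By Proposition 1, it suffices to bound $\sum_t\mathbb P_t(u_t=v,u_t'=v')$ by a power of $\ln N$, uniformly over scenarios, for each pair of forecasts $v\ne v'$. Take $I=\{v\}$ and $J=\{v'\}$, and let $I^+,J^+$ be balls containing no other forecast. The rank is finite by Theorem 1 and Lemma 1(a).

If the supports are not nested, use the events from the second case above. Almost surely $C_t=0$, and Lemma 3 with $K=1$ gives the bound.

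Otherwise, assume by symmetry that $\operatorname{supp}v\subseteq\operatorname{supp}v'$, and use the events from the first case. By Lemma 1(b) with $U=\{v\}$, $U^+=I^+$ and $W=\{v'\}$, the collisions before $t$ are exactly the times chosen by one of polynomially many selectors of $\pi'$. Given $\pi'$, for each selector, outcome $y$ and sign, Hoeffding's lemma shows that

$$\exp\Big(\pm4\varepsilon\sum_{s<t}e_s\big(\mathbb 1[z_s=y]-v'(y)\big)-2\varepsilon^2\sum_{s<t}e_s\Big)$$

is a supermartingale. So, except with probability $\operatorname{poly}(N)\,e^{-2\varepsilon^2K}$, either $C_t<K$ or each outcome's frequency on the collisions is within $\varepsilon$ of its probability under $v'$.

If the supports are equal, the same holds with $v$ in place of $v'$. If they are not, some outcome in $\operatorname{supp}v'$ almost surely never occurs on a collision. Either way, for a small fixed $\varepsilon$, the frequency conditions are incompatible. Thus $\mathbb P_t(C_t\ge K)\le1/N$ for some $K=O(\ln N)$, and Lemma 3 gives the bound. ∎

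**Tightness of Theorem 2:** *For every $\theta\in[0,1/2]$ there is a class of deterministic binary partial theories with $R_N=N^{\theta+o(1)}$.*

For total deterministic binary theories, by contrast, the error is bounded or linear [4].

*Proof.* Let the contexts be the edges of a bipartite graph. For each set of edges at a left vertex, include the theory that predicts 1 on those edges and is inactive elsewhere. Do the same at right vertices with the prediction 0. Let $\delta_N$ be the largest ratio of edges to vertices in a subgraph with at most $N$ edges. We claim that

$$\delta_N/2\le R_N\le2+2(1+\delta_N)\ln N .$$

For the lower bound, present each edge of a maximizing subgraph, and choose an outcome to which the predictor gave probability at most $1/2$. Fill any remaining rounds by repeating the last one. Assign each edge to its left endpoint if the outcome was 1, and to its right endpoint otherwise. Some vertex receives at least $\delta_N$ edges. They form the domain of a true theory, and each costs at least $1/2$.

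For the upper bound we use greedy load balancing, as in [17]. On a repeated edge, predict its first outcome. On a new edge, predict the outcome of the endpoint with the larger load, and after a mistake add 1 to the other endpoint's load. A true theory's error is at most twice the load of its vertex.

Let $n_j$ count the vertices of final load at least $j$, and let $W_j=\sum_{i\ge j}n_i$. An increase beyond load $j$ uses an edge between two of these vertices. Hence $W_{j+1}\le\delta_Nn_j=\delta_N(W_j-W_{j+1})$. Since $W_1\le N$, all loads are at most $1+(1+\delta_N)\ln N$. This proves the claim.

It remains to arrange $\delta_N\asymp N^\theta$. A single edge gives $\theta=0$, and the infinite complete bipartite graph gives $\theta=1/2$. Otherwise put $a=(1-2\theta)/(1-\theta)\in(0,1)$ and $A=\max(2e^3,1/a)$. Take a random bipartite graph on $n+n$ vertices with edge probability $n^{-a}$. The probability that some $k$ vertices span at least $m=\lceil Ak^{2-a}\rceil$ edges is at most

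$$\Big(\frac{2en}k\Big)^k\Big(\frac{ek^2n^{-a}}m\Big)^m\le\Big(\frac{2en}k\Big)^k\Big(\frac k{2e^2n}\Big)^{am}\le e^{-k}.$$

These bounds sum to less than $0.6$. So for each large $n$ there is such a graph with at least $n^{2-a}/2$ edges in which any $k$ vertices span at most $Ak^{2-a}$ edges. The disjoint union of these graphs keeps the latter property, so $\delta_N\le\max_k\min(N/k,Ak^{1-a})=O(N^\theta)$. A graph in the union with $n\asymp N^{1/(2-a)}$ attains this order. ∎

## 4 Imprecise Theories

A theory may also be partial within a single observation, for instance by predicting only one of its coordinates. Let $\mathcal F$ be the space of nonempty closed convex subsets of $\Delta$, which is compact in the Hausdorff metric. An *imprecise theory* is a map $\pi:\mathcal X\to\mathcal F$. Partial theories are the case in which every value is a single point or all of $\Delta$.

In this section the pairs $(x_t,z_t)$ are i.i.d. from an unknown finitely supported law $\tau$. A theory is true if $\tau(\cdot\mid x)\in\pi(x)$ for every $x$ of positive probability. Put

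$$r_N=\inf_q\ \sup_{\pi\in\mathcal M}\ \sup_{\tau:\ \pi\text{ true in }\tau}\mathbb E_\tau\operatorname{dist}\big(q(h_N),\pi(x_N)\big)^2 .$$

This is nonincreasing in $N$. Finite families $\mathcal S_1,\dots,\mathcal S_k\subseteq\mathcal F$ form an *impasse* if:

1. no point lies in every set of every family, and
2. there is a single $p\in\Delta$ that, for each $i$, is a convex combination $p=\sum_{F\in\mathcal S_i}\gamma_{i,F}\,p_{i,F}$ with all $\gamma_{i,F}>0$ and $p_{i,F}\in F$.

Thus every family can explain the same outcome frequencies, but no forecast satisfies all the sets.

The families are *jointly shattered* if for all $n$ and $\eta>0$ there are contexts $y_1,\dots,y_n$ with the following property. For each $i$ and each $(F_1,\dots,F_n)\in\mathcal S_i^n$, some theory is within $\eta$ of $F_j$ at $y_j$ for all $j$.

**Theorem 3:** *For any nonempty class of imprecise theories and i.i.d. data, $r_N\to0$ if and only if no impasse is jointly shattered. It suffices to consider impasses with $k=|\mathcal Z|$.*

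For partial theories, every impasse contains one of three basic ones. They are the single family $\{v,v'\}$, the pair $\{v,\Delta\},\{v',\Delta\}$, and the pair $\{v,\Delta\},\{v'\}$ with $\operatorname{supp}v\subseteq\operatorname{supp}v'$, where $v\ne v'$. These are the split, relay and disguise, with sets of contexts in place of trees.

**Proof of necessity.** Fix $N$ and take contexts $y_1,\dots,y_n$ that shatter an impasse. Some family has at least two members, so the contexts are distinct for small $\eta$.

For each $i$, define a prior as follows. Draw $F_1,\dots,F_n$ independently with weights $\gamma_{i,F}$, and take a matching theory $\pi$. Let contexts be uniform on the $y_j$. At $y_j$, draw the outcome from the point of $\pi(y_j)$ nearest to $p_{i,F_j}$.

Let $n\to\infty$ and $\eta\to0$. Up to $o(1)$ in total variation, the contexts are uniform, the observed outcomes are independently drawn from $p$, and the set drawn for $x_N$ is independent of $h_N$. This law of $h_N$ is the same for all $i$. Adding the $k$ risks gives

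$$k\,r_N\ge\min_{q\in\Delta}\sum_i\sum_{F\in\mathcal S_i}\gamma_{i,F}\operatorname{dist}(q,F)^2>0 .$$

**Proof of sufficiency.** Suppose $r_N>\varepsilon>0$ for all $N$, and put $k=|\mathcal Z|$. By the minimax theorem, for each $N$ there is a finitely supported prior over pairs $(\pi,\tau)$ with Bayes risk at least $\varepsilon$. Write $F_t=\pi(x_t)$ and $p_t=\tau(\cdot\mid x_t)$. The tuples $(x_t,z_t,F_t,p_t)$ are exchangeable.

*Step 1: posterior samples conflict.* Define

$$\Phi(F^1,\dots,F^k)=\min_q\max_i\operatorname{dist}(q,F^i)^2\le2 .$$

If a law $\sigma$ on $\mathcal F$ has $\int\Phi\,d\sigma^k=0$, then any $k$ sets in its support intersect. Since $\Delta$ has dimension $k-1$, Helly's theorem shows that they all do. So the risk $\min_q\int\operatorname{dist}(q,F)^2d\sigma$ is zero.

Both quantities are weakly continuous in $\sigma$. By compactness, $\int\Phi\,d\sigma^k$ is bounded away from zero on laws of risk at least $\varepsilon/2$. Hence there is $\varepsilon'>0$, depending only on $\varepsilon$ and $\mathcal Z$, such that any random law with expected risk at least $\varepsilon$ has $\mathbb E\int\Phi\,d\sigma^k\ge\varepsilon'$.

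*Step 2: conditioning on a few forecasts.* We use the conditioning argument of [18, 19]. Fix $n$, put $\eta=1/n$, and round each $F_t$ to a point $\hat F_t$ of an $\eta$-net of size $M$. Fix also $m$ and $\delta>0$, to be chosen below.

Divide the sample into test points $1,\dots,m$, a first pool of $\ell+m$ points, and a second pool of $L$ points. Let $Y_a$ list the first $a$ rounded forecasts in the first pool. Let $\mathcal D_j$ consist of all the contexts and the first $j$ outcomes in the second pool. Exchangeability and the chain rule for mutual information give, for each test point $t$ and $a<\ell$,

$$\sum_{j<L}\mathrm I(z_t;Y_a\mid\mathcal D_j)\le\ell\ln M .$$

For fixed $j$, the entropies $\mathrm H_a=\mathrm H(\hat F_1\mid\mathcal D_j,Y_a)$ are nonincreasing and lie in $[0,\ln M]$. Let $T_{a,j}$ be the expected relative entropy of the conditional law of $(\hat F_1,\dots,\hat F_m)$ with respect to the product of its marginals, given $(\mathcal D_j,Y_a)$. Exchangeability gives

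$$\sum_{a<\ell}T_{a,j}=\sum_{a<\ell}\sum_{i<m}(\mathrm H_a-\mathrm H_{a+i})\le m^2\ln M .$$

Choose $\ell$ and then $L$ large, and average over $(a,j)$. For some $Y=Y_a$ and $\mathcal D=\mathcal D_j$, both $T_{a,j}$ and $\mathrm I(z_t;Y\mid\mathcal D)$ are at most $\delta$. The latter is the same for all test points.

*Step 3: selecting contexts.* Given $\mathcal D$, draw independent copies $Y^1,\dots,Y^k$ of $Y$. Let $\sigma_{i,t}$ be the law of $(F_t,p_t)$ given $\mathcal D$ and $Y=Y^i$. It lives on the compact space $\{(F,p):p\in F\}$, and the mean of its second coordinate is the conditional law of $z_t$. Put

$$\phi_t=\int\Phi\,d(\sigma_{1,t}\otimes\dots\otimes\sigma_{k,t}),$$

where $\Phi$ is applied to the first coordinates.

The data $\mathcal D$ omit $z_t$, so by exchangeability the Bayes risk for $F_t$ given $\mathcal D$ is at least $\varepsilon$. Step 1 gives $\mathbb E\phi_t\ge\varepsilon'$. Since $\phi_t\le2$, with probability at least $\varepsilon'/4$ there are at least $\varepsilon'm/8$ test points with $\phi_t\ge\varepsilon'/4$.

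Metrize the compact space of $k$-tuples of laws. Choose $m$ so large that any $\varepsilon' m/8$ tuples include $n$ within $\eta$ of one another. Then choose $\delta$ so small that, by the Pinsker and Markov inequalities, the following hold together with probability greater than $1-\varepsilon'/4$:

- For every test point $t$, the $k$ means of $p$ under the $\sigma_{i,t}$ are within $\eta$ of one another.
- For every $i$, the law of $(\hat F_1,\dots,\hat F_m)$ given $\mathcal D$ and $Y=Y^i$ is at total variation distance less than $(\eta/M)^m$ from the product of its marginals.

Fix a realization with all these properties. Select $n$ test points with $\phi_t\ge\varepsilon'/4$ whose tuples $(\sigma_{i,t})_{i\le k}$ are within $\eta$ of one another.

*Step 4: the limit is an impasse.* Let $n\to\infty$ along a subsequence on which the selected tuples converge to $(\sigma_1,\dots,\sigma_k)$. These laws have a common mean $p$ in their second coordinate, and $\Phi$ has positive integral under their product. So there are points $(F^i,p^i)\in\operatorname{supp}\sigma_i$ such that the $F^i$ have no common point.

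The mean of a compactly supported law in Euclidean space lies in the relative interior of the convex hull of its support. Hence, for each $i$, $p$ is a finite convex combination of second coordinates of points of $\operatorname{supp}\sigma_i$, with positive weights and with $(F^i,p^i)$ included. Let $\mathcal S_i$ be the set of their first coordinates, merging terms with the same set by convexity. These families form an impasse.

To see that it is jointly shattered, fix $r>0$ and $F\in\mathcal S_i$. The open ball of radius $r$ about $F$ has positive mass under the first marginal of $\sigma_i$. For large $n$ it therefore has mass at least $\eta$ under that of each selected $\sigma_{i,t}$. So some net point within $r+\eta$ of $F$ has conditional probability at least $\eta/M$ of being $\hat F_t$.

Any assignment of such net points to the selected test points has product probability at least $(\eta/M)^m$. By the total variation bound it has positive conditional probability, so some theory in $\mathcal M$ realizes it. The contexts belong to $\mathcal D$ and are the same for every $i$. Since $r$ is arbitrary and $n\to\infty$, the impasse is jointly shattered. ∎

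We do not know whether the logarithms in Theorem 2 are needed. We have also not characterized learnability of imprecise theories when contexts are chosen adaptively.
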